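# A short proof of monotonicity for the Fletcher–Zanghirati separation algorithm

Claude

*Autonomous unpublished manuscript*

Fletcher and Zanghirati proposed an SQP-like algorithm for separating two finite non-empty classes of points by a hyperplane. Their main theorem states that the margin increases strictly until the algorithm stops. We prove this theorem in full by one chain of three inequalities, which covers positive, zero and negative margins together and needs no reformulation of the subproblem.

As a separate application, we prove the finite termination that they observed experimentally, assuming exact arithmetic and exactly solved subproblems. The last iterate is a Kuhn–Tucker point, and it is a global solution if its margin is non-negative.

**CONTENTS**

1. Introduction
2. Monotonicity of the SQP-like algorithm
3. KT conditions and finite termination
4. Conclusion

References

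## 1. Introduction

This paper concerns the placing of a hyperplane between two classes of points. The data are $v_1,\dots,v_m\in\mathbb R^n$, with labels $a_i\in\{-1,+1\}$, and both labels occur. A hyperplane $w^Tv+b=0$, with $\|w\|=1$, has *margin*

$$
h=\min_i\, a_i(w^Tv_i+b), \tag{1.1}
$$

which is negative when some point lies on the wrong side. Fletcher and Zanghirati (2010) seek the largest margin by a variant of sequential quadratic programming (SQP), in which each step is followed by a rescaling. Their Theorem 4.1 states that every step improves the margin, although no line search is used.

In Section 2 we describe the algorithm, prove that theorem, and compare our proof with the original. In Section 3 we use the slack in the same inequalities, together with the Kuhn–Tucker (KT) conditions, to prove termination when all calculations are exact. Fletcher and Zanghirati left this question open. Section 2 does not depend on Section 3.

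The only earlier proof of the theorem that we know is the original one, but there are related arguments for other methods. Improving a ratio by testing the sign of a difference is the idea behind the method of Dinkelbach (1967). Hein and Bühler (2010, Lemma 3.1) use it for ratios of non-negative convex homogeneous functions. As we do, they compare the solution of a subproblem with the current point.

Chen, Deng, Ma and So (2021) and Yu, Zeng and Pong (2025) study proximal steps tangent to a sphere, followed by normalization. The elementary upper bound in (2.4) below is familiar in that setting (Yu *et al.* 2025, Lemma 2.5(iii)). Their descent results for full steps require the weight of the quadratic term to be large enough relative to a Lipschitz constant. They do not cover the present algorithm, in which that weight can be zero or arbitrarily small. Finite termination is known for a related sequence of linear programs with an $\ell_1$ objective; see Späth and Watson (1987) and Tsakiris and Vidal (2018).

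Our argument rests on the observation that the quadratic term of the subproblem is an upper bound for the cost of rescaling, whatever the sign of the margin. Any correction that beats the zero correction therefore gains more than the rescaling can take away.

### Notation

We write $V=[v_1\ \cdots\ v_m]$, $a=(a_1,\dots,a_m)^T$, $A=\operatorname{diag}(a)$ and $e=(1,\dots,1)^T$. A norm without a subscript is Euclidean, and inequalities between vectors are componentwise.

## 2. Monotonicity of the SQP-like algorithm

Maximizing (1.1) amounts to solving the *standard problem*

$$
\text{SP:}\qquad
\begin{aligned}
&\underset{w,b,h}{\text{maximize}} && h\\
&\text{subject to} && AV^Tw+ab-eh\ge0,\qquad w^Tw=1.
\end{aligned}
\tag{2.1}
$$

The algorithm starts from any unit vector $w_0$, with $b_0$ and $h_0$ chosen to maximize $h$ in (2.1) for $w=w_0$. A bound $\Delta>0$ is fixed. Iteration $k$ sets

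$$
\pi_k=\max\{h_k,0\}
$$

and considers the following subproblem in the correction $d=(d_w,d_b,d_h)$:

$$
\text{QP}_k\text{:}\qquad
\begin{aligned}
&\underset{d}{\text{minimize}} && q_k(d)=\tfrac12\pi_k\|d_w\|^2-d_h\\
&\text{subject to} && AV^T(w_k+d_w)+a(b_k+d_b)-e(h_k+d_h)\ge0,\\
& && w_k^Td_w=0,\qquad \|d_w\|_\infty\le\Delta.
\end{aligned}
\tag{2.2}
$$

If some solution has $d_w=0$, the algorithm stops. Otherwise it takes any solution $d$ and sets

$$
(w_{k+1},b_{k+1},h_{k+1})=\frac{(w_k+d_w,\ b_k+d_b,\ h_k+d_h)}{r_k},
\qquad r_k=\|w_k+d_w\|. \tag{2.3}
$$

The inequalities in (2.1) are homogeneous, so every iterate is feasible in the SP. We can now state Theorem 4.1 of Fletcher and Zanghirati (2010).

**Theorem 2.1.** If no solution of $\text{QP}_k$ has $d_w=0$, then $h_{k+1}>h_k$.

**Remark 2.2.** The proof applies unchanged to any weight $\pi_k\ge\max\{h_k,0\}$ and any feasible correction with $q_k(d)<0$. Thus the subproblem may be solved inexactly, as Hein and Bühler (2010) also note for their method.

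*Proof.* The zero correction is feasible in $\text{QP}_k$, has value $0$, and is not optimal. Hence $q_k(d)<0$. Since $d_w$ is orthogonal to the unit vector $w_k$, we have $r_k=\sqrt{1+\|d_w\|^2}$, and so

$$
0\le r_k-1\le\tfrac12\|d_w\|^2. \tag{2.4}
$$

Using in turn $h_k\le\pi_k$, $\pi_k\ge0$ and $q_k(d)<0$, we obtain

$$
h_k(r_k-1)\ \le\ \pi_k(r_k-1)\ \le\ \tfrac12\pi_k\|d_w\|^2\ <\ d_h. \tag{2.5}
$$

Adding $h_k$ and dividing by $r_k$ gives $h_k<(h_k+d_h)/r_k=h_{k+1}$. □

### 2.1. Solvability of the subproblem

For completeness we check that $\text{QP}_k$ always has a solution. Let $v_+$ and $v_-$ be data points with labels $+1$ and $-1$. Their constraints in (2.1) read

$$
h-v_+^Tw\le b\le -h-v_-^Tw. \tag{2.6}
$$

Thus, if $w$ is bounded and $h$ is bounded below, then $b$ and $h$ are bounded. Feasible corrections with $q_k(d)\le0$ have $\|d_w\|_\infty\le\Delta$ and $d_h\ge0$. They therefore form a compact set, which contains $0$, and on which $q_k$ attains its minimum.

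### 2.2. Comparison with the original proof

Fletcher and Zanghirati first recast $\text{QP}_k$ as a max-min problem and show by induction that $h_k$ is the best margin for $w_k$. They then argue separately for $h_k>0$, $h_k=0$ and $h_k<0$. The first case passes through two auxiliary optimization problems and ends with $r_k+r_k^{-1}>2$, a strict form of the upper bound in (2.4). This development occupies their equations (4.8)–(4.21) and two further paragraphs.

Our proof keeps their use of Pythagoras' theorem and that elementary bound. It dispenses with the max-min formulation, the induction on best margins, the auxiliary problems and the division into cases.

It also avoids a step that needs correction. Their (4.10) and (4.17) treat the solution of $\text{QP}_k$ as a maximizer of $h_k+d_h$ alone, which can fail when $\pi_k>0$. For example, take

$$
v_1=-v_2=(1,1)^T,\qquad a_1=-a_2=1, \tag{2.7}
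$$

with $w_0=(1,0)^T$ and $\Delta>1$, so that $h_0=1$. For $d_w=(0,t)^T$ the largest feasible $d_h$ is $t$. The subproblem selects $t=1$, whereas $h_0+d_h$ is largest at $t=\Delta$. Their resulting inequality (4.20) is nevertheless true, since it is equivalent to $q_k(d)\le0$.

## 3. KT conditions and finite termination

We first record the optimality conditions. Let

$$
\mathcal X=\{x\in\mathbb R^m : x\ge0,\ a^Tx=0,\ e^Tx=1\}.
$$

If $x\in\mathcal X$ and $(w,b,h)$ satisfies the linear inequalities in (2.1), then multiplying them by $x^T$ gives

$$
h\le (VAx)^Tw. \tag{3.1}
$$

Equality holds exactly when every constraint with $x_i>0$ is active. In particular, a feasible point of the SP is a KT point if $VAx=hw$ for some $x\in\mathcal X$, because complementarity then holds automatically.

We use the standard fact that KT multipliers exist at any minimizer of a differentiable function subject to linear constraints (Fletcher 1987, Chapter 9). For a solution of $\text{QP}_k$ with $\|d_w\|_\infty<\Delta$, it provides $x_k\in\mathcal X$ and $\mu_k\in\mathbb R$ such that

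$$
VAx_k=\pi_kd_w+\mu_kw_k,\qquad h_{k+1}=(VAx_k)^Tw_{k+1}. \tag{3.2}
$$

The second equation is complementarity, rescaled by (2.3).

**Theorem 3.1.** Suppose that both labels occur, that arithmetic is exact, and that each $\text{QP}_k$ is solved exactly. For any unit vector $w_0$, any $\Delta>0$ and any choice among the solutions of the subproblems, the algorithm stops after finitely many iterations. The last iterate is a KT point of the SP, and it is a global solution if its margin is non-negative.

**Remark 3.2.** A last iterate with negative margin need not be a local solution. For the data (2.7) and $w_0=-v_1/\|v_1\|$, every feasible correction has $d_h\le v_1^Td_w=0$. The algorithm then stops at once, at the worst possible direction.

*Proof.* Suppose that the algorithm never stops. By Theorem 2.1 and (2.6), the iterates are bounded and $h_k$ increases strictly to a finite limit $\bar h$. Thus

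$$
h_k<\bar h\qquad\text{for all }k. \tag{3.3}
$$

Choose a subsequence, indexed by $k\in\mathcal S$, that converges to a feasible point $(\bar w,\bar b,\bar h)$.

For any iterate with $w_j$ near $\bar w$, put $c=\bar w^Tw_j\in(0,1]$ and define

$$
\bar d=(\bar w,\bar b,\bar h)/c-(w_j,b_j,h_j). \tag{3.4}
$$

This correction is feasible in $\text{QP}_j$ when $w_j$ is close enough to $\bar w$. Indeed, the data constraints hold by homogeneity, $w_j^T\bar d_w=0$, and $\bar d_w\to0$ as $w_j\to\bar w$.

If $\bar h=0$, then $\pi_j=0$, so $\text{QP}_j$ maximizes $h_j+d_h$. For large $j\in\mathcal S$, comparison with $\bar d$ gives $h_{j+1}\ge0$, contrary to (3.3).

We may therefore assume that $\bar h\ne0$. Keeping the slack in the first two inequalities of (2.5) gives

$$
r_k(h_{k+1}-h_k)>(\pi_k-h_k)(r_k-1)+\tfrac12\pi_k(r_k-1)^2. \tag{3.5}
$$

The left side tends to zero, since $r_k^2\le1+n\Delta^2$. Both terms on the right are non-negative, and one of $\pi_k-h_k$ and $\pi_k$ tends to $|\bar h|>0$. Hence $r_k\to1$, that is, $d_w\to0$. It follows that (3.2) holds for all large $k$, and that $w_{k+1}\to\bar w$ along $\mathcal S$.

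Since $\mathcal X$ is compact, we may refine $\mathcal S$ so that $x_k\to\bar x\in\mathcal X$. In the limit, the first equation of (3.2) shows that $VA\bar x$ is a multiple of $\bar w$, and the second identifies the multiple:

$$
VA\bar x=\bar h\bar w. \tag{3.6}
$$

Fix a large $k\in\mathcal S$ and put $j=k+1$. Every positive component of $\bar x$ is also positive in $x_k$, so the corresponding constraint is active at iterate $j$. The equality case of (3.1), together with (3.6), gives

$$
h_j=\bar h\,\bar w^Tw_j=c\bar h. \tag{3.7}
$$

If $\bar h<0$, this implies $h_j\ge\bar h$, contrary to (3.3).

If $\bar h>0$, then $\pi_j=h_j>0$. For any feasible $d$ in $\text{QP}_j$, apply (3.1) with $x=\bar x$ to the corrected point and subtract (3.7). Using $\bar w=c(w_j+\bar d_w)$ and $w_j^Td_w=0$, we find

$$
d_h\le\bar h\,\bar w^Td_w=h_j\,\bar d_w^Td_w,
$$

with equality for $d=\bar d$. Completing the square yields

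$$
q_j(d)\ge q_j(\bar d)+\tfrac12h_j\|d_w-\bar d_w\|^2.
$$

Every solution of $\text{QP}_j$ therefore has $d_w=\bar d_w$ and $d_h=\bar d_h$. Then (2.3) and (3.4) give $h_{j+1}=\bar h$, again contrary to (3.3). This proves termination.

Now let $k$ be the last iteration. No margin larger than $h_k$ is feasible with $w=w_k$. For $k=0$ this holds by construction. For $k>0$ it holds because a solution of $\text{QP}_{k-1}$ has the largest $d_h$ compatible with its $d_w$, and rescaling preserves this maximality. A solution of $\text{QP}_k$ with $d_w=0$ thus has $d_h\le0$, so $d=0$ is also a solution.

Applying (3.2) to $d=0$ gives $VAx_k=h_kw_k$, so the last iterate is a KT point. If $h_k\ge0$, then (3.1) shows that every feasible point of the SP satisfies $h\le h_kw_k^Tw\le h_k$. □

## 4. Conclusion

The monotonicity theorem of Fletcher and Zanghirati reduces to the chain (2.5). The chain also explains the choice $\pi_k=\max\{h_k,0\}$: its first inequality uses $\pi_k\ge h_k$, and its second uses $\pi_k\ge0$. When the calculations are exact, the slack in these two inequalities leads to finite termination. That argument relies on compactness and gives no bound on the number of iterations, so the small counts reported in practice remain to be explained.
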